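# A Coupling Proof of the Scaling Limit of High-Dimensional Online Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the scaling limit found by Wang and Lu for online independent component analysis. The theorem states that, as the dimension grows, the joint empirical measure of the feature vector and its estimate converges to the unique solution of a nonlinear PDE. Earlier treatments use weak convergence of exchangeable measure-valued processes. We observe instead that, on a suitable random clock, the algorithm is an Euler scheme for the limiting diffusion, up to a vanishing error. Convergence then follows from Gronwall's lemma, and the same estimate yields existence and uniqueness of the limit. The proof needs no tightness argument, no identification of limit points and no higher moments of the iterates. It gives convergence in Wasserstein distance, uniformly on bounded time intervals, and it covers the $L_1$ regularizer, which the earlier theorems exclude.

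## 1 Introduction

Online algorithms for independent component analysis (ICA) search for a non-Gaussian direction in a data stream, taking one stochastic gradient step per sample. In high dimensions their behavior becomes predictable. Wang and Lu [1] found that the joint empirical measure of the true direction and its estimate follows a deterministic PDE in two spatial variables. This PDE determines the overlap, the support recovery rates and other separable measures of performance.

This paper gives a complete and elementary proof of that result, including existence and uniqueness for the PDE. The main observation is that the noise in one update is, to leading order, a standard Gaussian vector multiplied by an independent scalar. Such a vector is exactly a Brownian increment over an interval of random length. One Brownian motion can therefore drive both the algorithm and $n$ independent copies of the limiting diffusion, and the two can be compared directly.

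The argument in [1] is a formal derivation, followed by a plan for a rigorous proof: tightness, identification of limit points, and uniqueness. Wang, Mattingly and Lu [2] developed this plan into a general theorem on exchangeable Markov chains and verified its conditions for regularized regression. The closest work to ours is that of Genç, Demir and Doğan [3], who treat ICA with finitely many components through drift and diffusion estimates, exchangeability and uniform bounds. They assume that all moments of the sources, the features and the initial estimates are bounded. Both [2] and [3] require a Lipschitz regularization map, and both report numerical evidence that this restriction is unnecessary. We treat the single-component setting of [1], and we include the sign map used in its experiments. Related diffusion descriptions of stochastic gradient descent appear in [4], and in [5] as a limiting case of a dynamical mean-field theory.

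Several ingredients of our proof are classical. Driving a particle system and its limit by the same noise, and constructing the limit by Picard iteration, follow Sznitman [6]. Representing a random walk by Brownian motion at random times goes back to Skorokhod [7]. We treat the discontinuous drift as a differential inclusion in the sense of Filippov [8]. Uniqueness by duality with one-sided regularizations is used by Lions and Seeger [9] for transport equations. Our contribution is the embedding of the ICA recursion and the short argument that results. We use no result from [1–9]; the facts we quote are textbook probability.

Section 2 specifies the model and the hypotheses. Section 3 states the theorem, and Section 4 explains the coupling and why it shortens the proof. The full proof is in the appendix.

**Notations and Conventions:** Bold letters are vectors in $\mathbb R^n$, and scalar functions act on them entrywise. We use the *normalized* inner product and norm
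$$(\boldsymbol u,\boldsymbol v)=\tfrac1n\boldsymbol u^T\boldsymbol v,\qquad \|\boldsymbol u\|^2=(\boldsymbol u,\boldsymbol u).$$
The space $\mathcal P_2$ of probability measures on $\mathbb R^2$ with finite second moments carries the quadratic Wasserstein distance $W_2$. On any separable Banach space, $W_2$-convergence is equivalent to weak convergence together with convergence of the second moment [10, Theorem 6.9]. We write
$$\mathcal S=\Big\{\mu\in\mathcal P_2:\ \int\xi^2\,d\mu=\int x^2\,d\mu=1\Big\}.$$
Constants $C$ may depend on the model and the time horizon, but not on $n$.

## 2 Data model and the online algorithm

The feature vector $\boldsymbol\xi$ and the initial estimate $\boldsymbol x_0$ satisfy $\|\boldsymbol\xi\|=\|\boldsymbol x_0\|=1$. Given these vectors, the samples
$$\boldsymbol y_k=\tfrac1{\sqrt n}\,c_k\boldsymbol\xi+\boldsymbol a_k,\qquad \boldsymbol a_k\sim\mathcal N\big(0,\boldsymbol I-\tfrac1n\boldsymbol\xi\boldsymbol\xi^T\big),\tag{1}$$
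are i.i.d. Here $c_k$ is independent of $\boldsymbol a_k$ and has a fixed law $P_c$ with mean zero and variance one. The algorithm is
$$\widetilde{\boldsymbol x}_k=\boldsymbol x_k+\tfrac{\tau_k}{\sqrt n}f\big(\tfrac1{\sqrt n}\boldsymbol y_k^T\boldsymbol x_k\big)\boldsymbol y_k-\tfrac{\tau_k}n\phi(\boldsymbol x_k),\qquad \boldsymbol x_{k+1}=\frac{\widetilde{\boldsymbol x}_k}{\|\widetilde{\boldsymbol x}_k\|},\tag{2}$$
with $\boldsymbol x_{k+1}=\boldsymbol x_k$ if $\widetilde{\boldsymbol x}_k=0$. The object of study is
$$\mu_t^n=\frac1n\sum_{i=1}^n\delta_{(\xi_i,\;x_{\lfloor nt\rfloor,i})}.\tag{3}$$

The growth and initial conditions are left implicit in [1]. We make them precise as follows, in a form that includes every choice of $f$ and $\phi$ proposed there.

- **(A1)** The function $f\not\equiv0$ is twice differentiable. For some $q\ge1$, we have $|f'(x)|+|f''(x)|\le C(1+|x|)^{q-1}$ and $\mathbb E|c_k|^{2q}<\infty$.
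- **(A2)** $\phi=\ell+\beta\operatorname{sgn}$, where $\ell$ is $L$-Lipschitz, $\beta\ge0$ and $\operatorname{sgn}0=0$. If $\beta>0$, then $\phi(0)=0$.
- **(A3)** $\tau_k=\tau(k/n)$ for a continuous positive function $\tau$, for instance a constant.
- **(A4)** $\mu_0^n$ converges weakly, in probability, to a deterministic $\mu_0\in\mathcal S$.

The condition $\mu_0\in\mathcal S$ says that the normalization survives in the limit. Without it, the limit measure need not determine the overlap even at time zero. For example, $\boldsymbol\xi=\boldsymbol x_0=(\sqrt n,0,\dots,0)$ has overlap one and limit measure $\delta_{(0,0)}$.

## 3 Main convergence result

The limiting equation of [1] is
$$\partial_t\mu_t=-\partial_x\big[\Gamma(x,\xi,Q_t,R_t)\,\mu_t\big]+\tfrac12\Lambda(Q_t)\,\partial_x^2\mu_t,\tag{4}$$
where
$$Q_t=\int\xi x\,d\mu_t,\qquad R_t=\int x\phi(x)\,d\mu_t.\tag{5}$$
Let $\langle\cdot\rangle$ denote expectation over independent $c\sim P_c$ and $e\sim\mathcal N(0,1)$. With $S=\sqrt{1-Q^2}$ and $\tau=\tau(t)$, the coefficients are
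$$\Lambda=\tau^2\langle f^2(cQ+eS)\rangle,\qquad G=-\tau\langle cf(cQ+eS)\rangle+\tau Q\langle f'(cQ+eS)\rangle,\tag{6}$$
$$\Gamma=x\big[QG+\tau R-\tfrac12\Lambda\big]-\xi G-\tau\phi(x).\tag{7}$$

A *weak solution* is a weakly continuous path of probability measures, with locally bounded second moments and $|Q_t|\le1$, such that
$$\int u(t,\cdot)\,d\mu_t-\int u(0,\cdot)\,d\mu_0=\int_0^t\!\!\int\Big(\partial_su+\Gamma\,\partial_xu+\tfrac12\Lambda\,\partial_x^2u\Big)d\mu_s\,ds\tag{8}$$
for all smooth, compactly supported $u(s,\xi,x)$. Since $\Gamma$ grows at most linearly, cutoff and mollification extend (8) to every $u\in C^{1,2}$ whose second spatial derivatives are bounded and whose time derivative grows at most linearly.

**Theorem.** *Assume (A1)–(A4). Then (4) has exactly one weak solution $(\mu_t)_{t\ge0}$ starting from $\mu_0$, and for every $T<\infty$,*
$$\sup_{t\le T}W_2(\mu_t^n,\mu_t)\longrightarrow0\quad\text{in probability as }n\to\infty.$$

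In particular, $(\mu^n_t)_{t\le T}$ converges weakly to $(\mu_t)_{t\le T}$ in the Skorokhod space of measure-valued paths, which is the assertion of [1]. Also, $\int h\,d\mu_t^n\to\int h\,d\mu_t$ in probability for every continuous $h$ of at most quadratic growth.

**Example 1.** If $\phi=0$, the test function $\xi x$ shows that the limiting overlap solves
$$\dot Q=(Q^2-1)G(Q)-\tfrac12Q\Lambda(Q).$$
For $f(x)=\pm x^3$, condition (A1) asks for $\mathbb Ec^6<\infty$, which is exactly what makes $\Lambda$ finite. For $f(x)=\pm x^2$ it asks for a fourth moment. For $f=\pm\tanh$, unit variance suffices.

**Example 2.** Let $\phi=\beta\operatorname{sgn}$, and let $\boldsymbol\xi$ have entries in $\{0,1/\sqrt\rho\}$ with $0<\rho<1$. Estimate the support by the coordinates with $|x_{\lfloor nt\rfloor,i}|>\lambda$. Whenever $\mu_t(|x|=\lambda)=0$, the true and false positive rates converge to $\mu_t(|x|>\lambda\mid\xi\ne0)$ and $\mu_t(|x|>\lambda\mid\xi=0)$. These are the trade-off curves computed in [1].

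## 4 Insights given by the coupling

Equation (4) describes the law of $(\xi,X_t)$ for the scalar diffusion
$$dX_t=\Gamma(X_t,\xi,Q_t,R_t)\,dt+\sqrt{\Lambda(Q_t)}\,dB_t,\tag{9}$$
where $\phi$ is read as a subgradient at its jump. Up to errors whose sum vanishes, a step of (2) has the form
$$\boldsymbol x_{k+1}-\boldsymbol x_k\approx\tfrac1n\boldsymbol\Gamma_k+\tfrac{\gamma_k}{\sqrt n}\boldsymbol w_k .$$
Here $\boldsymbol w_k$ is standard Gaussian, and $\gamma_k$ is an independent scalar with conditional second moment $\Lambda_k$. This is not an Euler step of length $1/n$ for (9), because $\gamma_k^2$ has fluctuations of order one.

Now give step $k$ the duration $\gamma_k^2/(n\Lambda_k)$. Its noise becomes $\sqrt{\Lambda_k}$ times a Brownian increment, in all coordinates at once. The durations have mean $1/n$, so the clock stays close to $k/n$. This leads to a coupling in which
$$\sup_{t\le T}\|\boldsymbol x_{\lfloor nt\rfloor}-\boldsymbol Z_t\|\to0\quad\text{in probability},\tag{10}$$
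where the coordinates of $\boldsymbol Z$ are independent copies of $X$. This is a pathwise form of the decoupling described in [1].

Because the algorithm is compared directly with its limit, there are no subsequences of measure-valued processes to extract or identify. Because the comparison is in the norm that (2) keeps equal to one, no moment estimates for the iterates are needed. Finally, the comparison uses only a one-sided bound on the increments of $\phi$. The jump of $\operatorname{sgn}$ has the favorable sign, so it adds no error term.

## Appendix: Proof of the theorem

Steps 1–3 solve the PDE, and Steps 4–6 prove convergence. Fix $T>1$. We may take $\tau$ to be constant after time $T$, so that it is bounded and uniformly continuous.

### Step 1. The coefficients

The function $\sqrt{1-Q^2}$ is not Lipschitz in $Q$, but it is Lipschitz as a function of the measure. For $\mu\in\mathcal P_2$, define $Q$ and $R$ by (5), and put
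$$S=\Big(\int(x-Q\xi)^2\,d\mu\Big)^{1/2}.$$
On $\mathcal S$ this equals $\sqrt{1-Q^2}$. Define $\Lambda$ and $G$ by (6) with this $S$, and set
$$\Theta(\tau,\mu)=\big(QG+\tau R-\tfrac12\Lambda,\ G,\ \sqrt\Lambda\,\big).$$

**Lemma 1.** *The maps $Q$, $R$ and $\Theta$ are Lipschitz on bounded subsets of $[0,\infty)\times\mathcal P_2$.*

*Proof.* Couple two measures optimally. The claim for $Q$ and $R$ follows from Cauchy–Schwarz, since $x\phi(x)=x\ell(x)+\beta|x|$. The triangle inequality in $L^2$ then gives it for $S$. By (A1) and the mean value theorem, $f(cQ+eS)$ and $f'(cQ+eS)$ are locally Lipschitz functions of $(Q,S)$ with values in $L^2$. This gives the claim for $G$ and for $\sqrt\Lambda=\tau\|f(cQ+eS)\|_{L^2}$. ∎

Call $\psi$ a *slope at $x$* if $\phi(x-)\le\psi\le\phi(x+)$. Slopes $\psi,\psi'$ at $x,x'$ satisfy
$$x\psi=x\phi(x),\qquad|\psi|\le C(1+|x|),\qquad(x-x')(\psi-\psi')\ge-L(x-x')^2.$$
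For $\theta=(\alpha,g,\sigma)$ and $\tau\ge0$, put $b=\alpha x-g\xi-\tau\psi$, and define $b'$ from primed quantities in the same way. Then
$$b-b'=(\alpha-\alpha')x-(g-g')\xi-(\tau-\tau')\psi+\alpha'(x-x')-g'(\xi-\xi')-\tau'(\psi-\psi').$$
Hence, for $\theta,\theta',\tau,\tau'$ in a bounded set,
$$\begin{aligned}2(x-x')(b-b')+(\sigma-\sigma')^2\le{}& C\big[(x-x')^2+(\xi-\xi')^2\big]\\&+C(1+x^2+\xi^2)\big(|\theta-\theta'|^2+|\tau-\tau'|^2\big).\end{aligned}\tag{11}$$

### Step 2. The equation with prescribed coefficients

Let $K\subset\mathbb R^3$ be a closed ball containing $\Theta(\tau(t),\mu)$ for all $t$ and all $\mu\in\mathcal S$. Let $(\xi,X_0)\sim\mu_0$, and let $B$ be an independent Brownian motion.

**Lemma 2.** *For each continuous path $\theta=(\alpha,g,\sigma):[0,T]\to K$, there are adapted processes $X=X^\theta$ and $\psi$, with $\psi_t$ a slope at $X_t$, such that*
$$dX_t=\big(\alpha_tX_t-g_t\xi-\tau(t)\psi_t\big)dt+\sigma_t\,dB_t.\tag{12}$$
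*Moreover, $\mathbb E\sup_{t\le T}X_t^2\le C$, uniformly in $\theta$.*

*Suppose that a path of probability measures $(\nu_t)$ starts from $\mu_0$, has bounded second moments, and satisfies (8) with $\Gamma=\alpha_tx-g_t\xi-\tau(t)\phi(x)$ and $\Lambda=\sigma_t^2$. Then $\nu_t=\operatorname{Law}(\xi,X_t)$.*

*Proof.* We smooth $\phi$ from above and from below. Take a smooth probability density $\chi$ supported in $(0,1)$, and for $0<|\varepsilon|\le1$ put
$$\phi_\varepsilon(x)=\int\phi(x+\varepsilon r)\chi(r)\,dr+L\varepsilon .$$
This function is smooth with bounded derivatives, and $\varepsilon(\phi_\varepsilon-\phi)\ge0$. Furthermore,
$$(x-x')\big(\phi_\varepsilon(x)-\phi_{\varepsilon'}(x')\big)\ge-C\big((x-x')^2+|\varepsilon|+|\varepsilon'|\big).$$
For the part coming from $\ell$, this is the Lipschitz bound. The part coming from $\operatorname{sgn}$ can be negative only when $|x-x'|\le|\varepsilon|+|\varepsilon'|$.

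Let $X^\varepsilon$ solve the Lipschitz equation obtained from (12) by putting $\phi_\varepsilon(X_t^\varepsilon)$ in place of $\psi_t$. Linear growth of the drift, uniform in $\varepsilon$ and $\theta$, gives $\mathbb E\sup_t(X^\varepsilon_t)^2\le C$. The noise cancels in $X^\varepsilon-X^{\varepsilon'}$, so Gronwall's lemma gives, pathwise,
$$\sup_{t\le T}|X_t^\varepsilon-X_t^{\varepsilon'}|^2\le C(|\varepsilon|+|\varepsilon'|).$$
Thus $X^\varepsilon$ converges uniformly to the same limit $X$ as $\varepsilon\to0$ from either side. The processes $\phi_\varepsilon(X^\varepsilon_t)$ are bounded in $L^2(dt\,d\mathbb P)$, and their distance to the interval of slopes at $X_t$ tends to zero boundedly. Any weak limit point $\psi$ is therefore a slope almost everywhere, and (12) holds.

For the last assertion, fix $t$ and a smooth function $h(\xi,x)$ that is bounded, has bounded derivatives, and is nondecreasing in $x$. Let $u(s,\xi,x)$ be the expectation of $h(\xi,X_t^\varepsilon)$ when the smoothed equation starts from $x$ at time $s$. Its coefficients are continuous in time and smooth in space with bounded derivatives. For such coefficients, $u$ is $C^{1,2}$ and solves Kolmogorov's backward equation [11, Chapter 5]:
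$$\partial_su+\big(\alpha_sx-g_s\xi-\tau(s)\phi_\varepsilon(x)\big)\partial_xu+\tfrac12\sigma_s^2\,\partial_x^2u=0 .$$
Differentiating the flow in $(\xi,x)$ removes the noise and leaves linear ODEs with bounded coefficients. So the first and second spatial derivatives of $u$ are bounded, and $u$ is admissible in (8). Also $\partial_xu\ge0$, because $\partial_xX^\varepsilon_t=\exp\int_s^t(\alpha-\tau\phi_\varepsilon'(X^\varepsilon))>0$. Now (8) reads
$$\int h\,d\nu_t-\mathbb Eh(\xi,X_t^\varepsilon)=\int_0^t\tau(s)\int(\phi_\varepsilon-\phi)\,\partial_xu\,d\nu_s\,ds .$$
The right side is nonnegative for $\varepsilon>0$ and nonpositive for $\varepsilon<0$. Letting $\varepsilon\to0$ from both sides gives $\int h\,d\nu_t=\mathbb Eh(\xi,X_t)$. Every smooth compactly supported function is a difference of two such $h$: add and subtract a large multiple of $\tanh x$. So the two measures agree. ∎

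### Step 3. Existence and uniqueness for the PDE

Let $\pi$ be the nearest-point projection onto $K$. On $C([0,T],K)$, define
$$(\Psi\theta)_t=\pi\,\Theta\big(\tau(t),\operatorname{Law}(\xi,X_t^\theta)\big).$$
Lemma 1 gives the first inequality below. Itô's formula, (11) and Gronwall's lemma give the second:
$$|(\Psi\theta)_t-(\Psi\theta')_t|^2\le C\,\mathbb E\big|X_t^\theta-X_t^{\theta'}\big|^2\le C\int_0^t|\theta_s-\theta_s'|^2ds .$$
The $j$th iterate of $\Psi$ therefore has Lipschitz constant at most $\sqrt{(CT)^j/j!}$. Hence $\Psi$ has a unique fixed point $\theta$. From now on, $X=X^\theta$ and $\mu_t=\operatorname{Law}(\xi,X_t)$.

*Uniqueness.* Let $(\nu_t)$ be a weak solution starting from $\mu_0$. Testing with $\xi^2$ gives $\int\xi^2d\nu_t=1$. Testing with $x^2$ shows that $m_t=\int x^2d\nu_t$ satisfies
$$\dot m=2\big(QG+\tau R-\tfrac12\Lambda\big)(m-1),\qquad m_0=1.$$
Thus $\nu_t\in\mathcal S$, and weak continuity becomes $W_2$-continuity. By Lemma 2, the path $\Theta(\tau(t),\nu_t)$ is a fixed point of $\Psi$. It therefore equals $\theta$, and Lemma 2 gives $\nu_t=\mu_t$.

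*Existence.* By Itô's formula, $m_t=\mathbb EX_t^2$ satisfies
$$\dot m=2(\alpha m-gQ-\tau R)+\sigma^2,\qquad(\alpha,g,\sigma)=\pi\Theta(\tau(t),\mu_t).$$
As a function of $\mu_t$, the right side is Lipschitz on bounded sets and vanishes on $\mathcal S$. Rescaling $X_t$ shows that $\mu_t$ is within distance $|\sqrt{m_t}-1|\le|m_t-1|$ of $\mathcal S$. Hence $|\dot m|\le C|m-1|$, and $m\equiv1$. So $\mu_t\in\mathcal S$ and $\theta_t=\Theta(\tau(t),\mu_t)$.

Itô's formula now gives (8), provided that
$$\mathbb E\big[(\psi_t-\phi(X_t))\,\partial_xu(t,\xi,X_t)\big]=0\quad\text{for almost every }t.\tag{13}$$
This is immediate if $\beta=0$. If $\beta>0$, only the event $\{X_t=0\}$ contributes. Every continuous semimartingale satisfies $\int_0^T\mathbf 1_{\{X_t=0\}}\,d[X]_t=0$, by the occupation times formula [12, Chapter VI]. Since $d[X]_t=\sigma_t^2dt$, this proves (13) for almost every $t$ with $\sigma_t\ne0$.

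At a time with $\sigma_t=0$, we have $S_t=0$ because $f\not\equiv0$, and so $X_t=\pm\xi$. The left side of (13) is then $\partial_xu(t,0,0)\,\mathbb E[\psi_t\mathbf 1_{\{\xi=0\}}]$. The absolutely continuous function $J_t=\mathbb E[X_t\mathbf 1_{\{\xi=0\}}]$ vanishes at all such times. Its derivative $\alpha_tJ_t-\tau(t)\mathbb E[\psi_t\mathbf 1_{\{\xi=0\}}]$ therefore vanishes at almost all of them. This proves (13).

Since $T$ is arbitrary, (4) has a unique global weak solution.

### Step 4. One step of the algorithm

Let $(c_k,e_k,\boldsymbol w_k)$ be i.i.d. with law $P_c\otimes\mathcal N(0,1)\otimes\mathcal N(0,\boldsymbol I)$, independent of the initial data. Write $\mathbb E_k$ for conditioning on the initial data and the triples with index less than $k$. A subscript $k$ on $Q,S,R,G,\Lambda$ means evaluation at $(\tau_k,\mu^n_{k/n})$. Put $\boldsymbol\Gamma_k=\Gamma(\boldsymbol x_k,\boldsymbol\xi,Q_k,R_k)$. Since $\mu^n_{k/n}\in\mathcal S$, we have $\|\boldsymbol\Gamma_k\|+\Lambda_k\le C$.

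Write $\boldsymbol x_k=Q_k\boldsymbol\xi+S_k\boldsymbol v_k$, where $\|\boldsymbol v_k\|=1$ and $\boldsymbol v_k\perp\boldsymbol\xi$. If $S_k=0$, choose any such $\boldsymbol v_k$ measurably. Let $\boldsymbol w_k^\perp$ be the component of $\boldsymbol w_k$ orthogonal to $\boldsymbol\xi$ and $\boldsymbol v_k$. We generate the samples as
$$\boldsymbol y_k=\boldsymbol w_k^\perp+\tfrac1{\sqrt n}(c_k\boldsymbol\xi+e_k\boldsymbol v_k).\tag{14}$$
Given the past, this vector has the law (1). The scalar factor in the update (2) becomes
$$\gamma_k:=\tau_kf\big(\tfrac1{\sqrt n}\boldsymbol y_k^T\boldsymbol x_k\big)=\tau_kf(c_kQ_k+e_kS_k),\qquad\mathbb E_k\gamma_k^2=\Lambda_k .$$
It does not involve $\boldsymbol w_k$.

Let $N=\lceil(T+1)n\rceil$. Call a sequence of vectors or scalars $r_k$ *negligible* if $\max_{j\le N}\|\sum_{k<j}r_k\|\to0$ in probability. By Doob's inequality, martingale differences with $\sum_{k<N}\mathbb E\|r_k\|^2\to0$ are negligible. Put
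$$M_k=(1+|c_k|+|e_k|)^q,\qquad\delta=\Big(n^{-1/4}+\mathbb E\big[M_0^2\,\mathbf 1_{\{M_0^2>n^{1/4}\}}\big]\Big)^{1/2}.$$
By (A1), $|\gamma_k|\le CM_k$ and $\mathbb EM_0^2<\infty$, so $\delta\to0$. If $U_k$ is determined by the initial data and the triples up to index $k$, and $\|U_k\|\le CM_k^2$, then
$$\mathbb E\max_{j\le N}\Big\|\frac1n\sum_{k<j}(U_k-\mathbb E_kU_k)\Big\|\le C\delta^2.\tag{15}$$
To see this, split $U_k$ according to whether $M_k^2\le n^{1/4}$, and center both parts. Apply Doob's inequality to the bounded part and the triangle inequality to the other.

**Lemma 3.** *The sequence $\boldsymbol x_{k+1}-\boldsymbol x_k-\frac1n\boldsymbol\Gamma_k-\frac{\gamma_k}{\sqrt n}\boldsymbol w_k$ is negligible.*

*Proof.* Let
$$\eta=\max_{k<N}\Big(M_k/\sqrt n+\big|\|\boldsymbol w_k^\perp\|^2-1\big|\Big).$$
A union bound shows that $\eta\to0$ in probability. For the first term, use $\mathbb EM_0^2<\infty$. The second term has fourth moment $O(n^{-2})$, because $n\|\boldsymbol w_k^\perp\|^2$ is chi-squared with $n-2$ degrees of freedom.

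Drop the index $k$. By (14),
$$\widetilde{\boldsymbol x}=\boldsymbol x+\tfrac\gamma{\sqrt n}\boldsymbol w^\perp+\tfrac1n\boldsymbol d,\qquad\boldsymbol d=\gamma(c\boldsymbol\xi+e\boldsymbol v)-\tau\phi(\boldsymbol x),\qquad\|\boldsymbol d\|\le CM^2.$$
Work on the event that $\eta$ is below a small constant. Then $\|\widetilde{\boldsymbol x}-\boldsymbol x\|\le C\eta$. Since $\boldsymbol w^\perp\perp\boldsymbol x$,
$$\|\widetilde{\boldsymbol x}\|^2=1+\tfrac1n\big[2(\boldsymbol x,\boldsymbol d)+\gamma^2\big]+O(\eta M^2/n).$$
Expanding the inverse square root gives, in norm,
$$\frac{\widetilde{\boldsymbol x}}{\|\widetilde{\boldsymbol x}\|}-\boldsymbol x=\tfrac\gamma{\sqrt n}\boldsymbol w^\perp+\tfrac1n\boldsymbol U+O(\eta M^2/n),\qquad\boldsymbol U=\boldsymbol d-(\boldsymbol x,\boldsymbol d)\boldsymbol x-\tfrac12\gamma^2\boldsymbol x .$$
The remainders are negligible, because $\frac1n\sum_{k<N}M_k^2$ has bounded mean.

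Gaussian integration by parts gives $\mathbb E_k[\gamma e]=\tau S\langle f'(cQ+eS)\rangle$. Since $S\boldsymbol v=\boldsymbol x-Q\boldsymbol\xi$, we get
$$\mathbb E_k\boldsymbol d=-G\boldsymbol\xi-\tau\phi(\boldsymbol x)+\tau\langle f'(cQ+eS)\rangle\boldsymbol x .$$
The last term cancels in $\boldsymbol U$, which leaves
$$\mathbb E_k\boldsymbol U=-G\boldsymbol\xi-\tau\phi(\boldsymbol x)+\big(QG+\tau R-\tfrac12\Lambda\big)\boldsymbol x=\boldsymbol\Gamma .$$
By (15), $(\boldsymbol U-\boldsymbol\Gamma)/n$ is negligible. So is $\gamma(\boldsymbol w-\boldsymbol w^\perp)/\sqrt n$, a martingale difference with conditional second moment $2\Lambda/n^2$. ∎

### Step 5. The random clock

We now build the vectors $\boldsymbol w_k$ from an $n$-dimensional Brownian motion $\boldsymbol B$, independent of the initial data and of all the pairs $(c_k,e_k)$. To avoid division by zero, put
$$\hat\sigma_k=\sqrt{\Lambda_k+\delta},\qquad\hat\gamma_k=\pm\sqrt{\gamma_k^2+\delta},$$
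with the plus sign exactly when $\gamma_k\ge0$. Starting from $t_0=0$, define recursively
$$t_{k+1}=t_k+\frac{\hat\gamma_k^2}{n\hat\sigma_k^2},\qquad\boldsymbol w_k=\frac{\sqrt n\,\hat\sigma_k}{\hat\gamma_k}\big(\boldsymbol B_{t_{k+1}}-\boldsymbol B_{t_k}\big),\tag{16}$$
and compute $\boldsymbol x_{k+1}$ from (14) and (2).

Let $\mathcal F_t$ be generated by the initial data, all the pairs $(c_k,e_k)$, and $\boldsymbol B$ up to time $t$. By induction, $t_k$ is a stopping time, and $\boldsymbol w_0,\dots,\boldsymbol w_{k-1}$, $\boldsymbol x_k$ and $t_{k+1}$ are $\mathcal F_{t_k}$-measurable. By the strong Markov property, $\boldsymbol w_k$ is standard Gaussian and independent of $\mathcal F_{t_k}$. The triples $(c_k,e_k,\boldsymbol w_k)$ thus have exactly the law required in Step 4.

The durations in (16) are at least $\delta/(Cn)$, so $t_k\to\infty$. Let $\kappa(t)$ be the index with $t_{\kappa(t)}\le t<t_{\kappa(t)+1}$, and define the Itô process
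$$\boldsymbol Y_t=\boldsymbol x_0+\int_0^t\boldsymbol\Gamma_{\kappa(s)}\,ds+\int_0^t\hat\sigma_{\kappa(s)}\,d\boldsymbol B_s .$$

**Lemma 4.** *The following quantities tend to zero in probability:*
$$\max_{k\le N}|t_k-k/n|,\qquad\max_{k\le N}\|\boldsymbol x_k-\boldsymbol Y_{t_k}\|,\qquad\int_0^T\|\boldsymbol x_{\kappa(t)}-\boldsymbol Y_t\|^2dt .$$

*Proof.* We have
$$r_k:=t_{k+1}-t_k-\frac1n=\frac{\gamma_k^2-\mathbb E_k\gamma_k^2}{n\hat\sigma_k^2}.$$
Apply (15) to $\delta\gamma_k^2/\hat\sigma_k^2$ and to $\delta\gamma_k^2\boldsymbol\Gamma_k/\hat\sigma_k^2$, and divide by $\delta$. This shows that $r_k$ and $r_k\boldsymbol\Gamma_k$ are negligible, which proves the first claim. It follows that $t_N>T$ with probability tending to one, and that $\kappa(t)/n$ and $t_{\kappa(t)}$ tend to $t$ in probability, uniformly on $[0,T]$.

Next, (16) gives
$$\boldsymbol Y_{t_{k+1}}-\boldsymbol Y_{t_k}=\tfrac1n\boldsymbol\Gamma_k+\tfrac{\gamma_k}{\sqrt n}\boldsymbol w_k+r_k\boldsymbol\Gamma_k+\tfrac{\hat\gamma_k-\gamma_k}{\sqrt n}\boldsymbol w_k .$$
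The last term is a martingale difference with second moment at most $\delta/n$, so it is negligible. The second claim now follows from Lemma 3.

Finally, $\{\kappa(t)=k\}\in\mathcal F_{t_k}$. Conditioning on $\mathcal F_{t_k}$ and summing over $k$ gives
$$\mathbb E\|\boldsymbol Y_t-\boldsymbol Y_{t_{\kappa(t)}}\|^2\le C\,\mathbb E\big[t-t_{\kappa(t)}\big].$$
The integral of the right side over $[0,T]$ tends to zero by bounded convergence. Together with the second claim, this proves the third. ∎

### Step 6. Comparison with independent particles

Take i.i.d. copies $(\bar\xi_i,Z_i,B_i)$ of the triple $(\xi,X,B)$ from Step 3, independent of $(\boldsymbol\xi,\boldsymbol x_0)$ and of the pairs $(c_k,e_k)$. In vector form, (12) reads $d\boldsymbol Z_t=\boldsymbol b_t\,dt+\sigma_t\,d\boldsymbol B_t$. Let $\bar\mu_t^n$ be the empirical measure of the coordinates of $(\bar{\boldsymbol\xi},\boldsymbol Z_t)$.

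Empirical measures of i.i.d. samples in a separable metric space converge weakly, almost surely [13, Theorem 11.4.1]. Apply this to $(\bar\xi_i,Z_i)\in\mathbb R\times C[0,T]$. The second moments converge by the strong law, so the convergence holds in $W_2$. Evaluation at time $t$ is 1-Lipschitz, and hence
$$\sup_{t\le T}W_2(\bar\mu_t^n,\mu_t)\to0.$$

The distance $W_2$ between two $n$-point empirical measures is attained by a permutation. Relabel the coordinates of $(\boldsymbol\xi,\boldsymbol x_0)$ so that
$$\|\boldsymbol\xi-\bar{\boldsymbol\xi}\|^2+\|\boldsymbol x_0-\boldsymbol Z_0\|^2=W_2^2(\mu_0^n,\bar\mu_0^n).$$
By (A4), this tends to zero in probability. The relabeling is independent of $\boldsymbol B$. It does not change the law of $(\mu_t^n)_t$, because (1) and (2) are equivariant under permutations.

Include $(\bar{\boldsymbol\xi},\boldsymbol Z_0)$ in the initial data, and run the construction of Step 5 with this $\boldsymbol B$. Write $o(1)$ for terms that tend to zero in probability, uniformly in the time indices. By the triangle inequality,
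$$W_2(\mu^n_{k/n},\mu_t)\le\|\boldsymbol x_k-\boldsymbol Z_t\|+o(1)\qquad(k\ge0,\ t\le T).\tag{17}$$

Let $\boldsymbol D_t=\boldsymbol Y_t-\boldsymbol Z_t$. By Itô's formula,
$$\|\boldsymbol D_t\|^2=\|\boldsymbol D_0\|^2+\int_0^t\Big[2\big(\boldsymbol D_s,\boldsymbol\Gamma_{\kappa(s)}-\boldsymbol b_s\big)+(\hat\sigma_{\kappa(s)}-\sigma_s)^2\Big]ds+V_t,$$
where $V$ is a martingale with
$$\mathbb E[V]_T=\frac4n\,\mathbb E\int_0^T\|\boldsymbol D_s\|^2(\hat\sigma_{\kappa(s)}-\sigma_s)^2ds\le\frac Cn .$$
So $V_t=o(1)$ by Doob's inequality.

In the integral, replace $\boldsymbol D_s$ by $\boldsymbol x_{\kappa(s)}-\boldsymbol Z_s$. This costs $o(1)$ by Lemma 4 and Cauchy–Schwarz, since $\mathbb E\|\boldsymbol\Gamma_{\kappa(s)}-\boldsymbol b_s\|^2\le C$. Replace $\hat\sigma_{\kappa(s)}$ by $\sqrt{\Lambda_{\kappa(s)}}$, which costs $O(\sqrt\delta)$.

Now apply (11) to each coordinate, with the algorithm supplying the unprimed variables, and average over the coordinates. The weight $1+x^2+\xi^2$ averages to exactly $3$. The step sizes differ by $|\tau_{\kappa(s)}-\tau(s)|=o(1)$. By Lemma 1 and (17), the coefficient vectors differ by at most $C\|\boldsymbol x_{\kappa(s)}-\boldsymbol Z_s\|+o(1)$. Using Lemma 4 once more, we obtain
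$$\|\boldsymbol D_t\|^2\le o(1)+C\int_0^t\|\boldsymbol x_{\kappa(s)}-\boldsymbol Z_s\|^2ds\le o(1)+C\int_0^t\|\boldsymbol D_s\|^2ds .$$
Gronwall's lemma gives $\sup_{t\le T}\|\boldsymbol D_t\|=o(1)$.

By Lemma 4, it follows that $\|\boldsymbol x_k-\boldsymbol Z_{t_k}\|=o(1)$ and $t_k=k/n+o(1)$ for $k\le(T-1)n$. Moreover,
$$\mathbb E\sup_{|t-s|\le h}\|\boldsymbol Z_t-\boldsymbol Z_s\|^2\le\mathbb E\sup_{|t-s|\le h}|X_t-X_s|^2\longrightarrow0\qquad(h\to0),$$
where $s,t\in[0,T]$ and the bound does not depend on $n$. Therefore $\|\boldsymbol x_{\lfloor nt\rfloor}-\boldsymbol Z_t\|=o(1)$ on $[0,T-1]$. By (17), $\sup_{t\le T-1}W_2(\mu_t^n,\mu_t)\to0$ in probability. Since $T$ was arbitrary, this proves (10) and the theorem. ∎
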